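\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\id}{{\mathbf 1}}

\newtheorem{MyDef}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{exam}{\sc Example}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{The Depth of Sophisticated Stopping\\ under Random Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Yang solve a stopping problem without time consistency by iterating naive stopping backward from the horizon $T$. We ask how many rounds this takes, and where it ends, when preferences over the dates $0,\dots,T$ are drawn at random and are known from the start. If the selves rank the dates independently and uniformly, the mean number of rounds is asymptotic to $(\log T/\pi)^2$. The rescaled number of rounds converges in law to a hitting time of the three-dimensional Bessel process, and the iteration ends near $T^U$ for an asymptotically independent uniform variable $U$.

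This is the critical case $\theta=1$ of a phase transition. Let the selves be independent, each willing to wait one period with probability bounded below, and each preferring the present to all of the next $k$ dates with probability $\theta/k+O(k^{-1-\varepsilon})$, uniformly over the selves. Then one explicit random walk gives all the iterates up to a tight factor, and the number of rounds up to a tight additive error. For $\theta\neq1$ the number of rounds is of order $\log T$. The iteration ends at a date of order $T$ if $\theta<1$, and at a bounded date if $\theta>1$.
\end{abstract}

Mathematics Subject Classification 60G40, 60F17, 60G50, 91B06

JEL classification C73, D81, D90

\section{Introduction}

A stopping problem asks an agent to choose the date of a single irreversible action. Write $J(s;t)$ for the value of acting at date $s$ as judged at date $t$, and call the agent at date $t$ {\it self $t$}. When all selves rank the remaining dates in the same way, the agent acts at the best date. When they disagree, a plan made by one self may be dropped by the next. Disagreement can come from a systematic bias, from changing tastes, or from both.

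\begin{exam}\label{voucher}
A voucher for one evening out expires on day $T$. Each morning its owner forms a new opinion of the remaining evenings, and she gives some extra weight to tonight.
\end{exam}

\begin{exam}\label{chore}
A chore must be done by day $T$. Each morning the agent forms a new opinion of how unpleasant it would be on each remaining day, and she gives some extra weight to today's effort.
\end{exam}

Following Strotz \cite{strotz} and Pollak \cite{pollak}, such a problem is usually treated as a game among the selves. With finitely many dates the game has a backward induction solution (BIS), which O'Donoghue and Rabin \cite{OR} studied for the timing of rewards and costs. For Markov state processes, equilibria have been constructed by iteration, for instance by Huang and Nguyen-Huu \cite{HN}, Christensen and Lindensj\"o \cite{CL}, and recently Wang and Zhou \cite{WZ}. Hu and Zhou \cite{HZ} count the rounds of another iteration in deterministic examples of present bias.

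Jin and Yang \cite{JY} introduced a solution that makes sense for an arbitrary flow of preferences. The {\it naive time} $\rho^{(1)}$ is the first date that its own self prefers to all later dates. An agent who foresees this treats $\rho^{(1)}$ as her horizon and obtains a second order naive time $\rho^{(2)}$, and so on. The process ends at the {\it sophisticated time} $\tau_*$. They prove that $\tau_*$ is never earlier than the BIS, and that it increases with the horizon, which the BIS need not do.

Each round of this iteration is one more level of reasoning about future selves. We call the number of rounds the {\it depth} and denote it by $N$. It can be as large as $T$, and for time-consistent preferences without ties it is at most $1$. Since the definition covers every flow of preferences, it is natural to ask about a typical one. {\it How deep is the reasoning for a random flow, and where does it end?} Alon, Rudov and Yariv \cite{ARY} asked the corresponding question for iterated strict dominance in random matrix games. To our knowledge it has not been asked for stopping.

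We answer it in discrete time, for flows that are drawn once and are then known to all selves. Assume that the selves are independent, that each is willing to wait one period with probability bounded below, and that
$$\PP(\mbox{self $t$ prefers $t$ to each of }t+1,\dots,t+k)=\theta/k+O(k^{-1-\varepsilon})$$
uniformly in $t$. The selves need not have the same law. Uniformly random rankings have $\theta=1$. Natural versions of Examples \ref{voucher} and \ref{chore} have $\theta>1$ and $\theta<1$ respectively.

Let $S$ be the random walk from $0$ with step distribution function $(1+e^{-x})^{-\theta}$, and let $A_n=e^{S_0}+\dots+e^{S_n}$. Our main result, Theorem \ref{main}, is a coupling under which
$$\rho^{(n)}\approx\frac{T}{A_n}\quad\mbox{until the iteration ends},\qquad
N\approx\min\{n:\ 2\log A_n-S_n\ge\log T\}.$$
The errors in $\log(1+\rho^{(n)})$ and in $N$ are tight, uniformly in $n$ and $T$. Three regimes follow as $T\to\infty$. In the table, $\mu=\psi(\theta)-\psi(1)$ is the drift of $S$, where $\psi$ is the digamma function.

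\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
 & sophisticated time & depth\\ \hline
$\theta<1$ & $\tau_*/T\Rightarrow{\rm Beta}(1-\theta,\theta)$ & $N/\log T\Rightarrow1/|\mu|$\\
$\theta=1$ & $\log(1+\tau_*)/\log T\Rightarrow U$ & $N/\log^2T\Rightarrow3H/\pi^2$\\
$\theta>1$ & bounded & $N/\log T\Rightarrow1/\mu$
\end{tabular}
\end{center}

Here $U$ is uniform on $[0,1]$, and $H$ is an independent copy of the time at which a three-dimensional Bessel process from $0$ hits $1$. The reasoning is thus deepest at $\theta=1$, where $\E N\sim(\log T/\pi)^2$.

The proof starts from a covering problem. Each self rules out an interval of horizons, and $N$ is the least number of these intervals that cover the dates from $\tau_*+1$ to $T$. At large scales the intervals have intensity $\theta\,dx\,dy/(y-x)^2$, which is well known to be invariant under inversion. For this reason the increments of $1/\rho^{(n)}$ are close to a multiplicative random walk. The Bessel process then comes from Pitman's theorem \cite{pitman}. The functional $2\log A_n-S_n$ is a discrete form of the one studied by Matsumoto and Yor \cite{MY}.

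Part of this picture is known in the language of covering. For independent and identically distributed intervals the uncovered points form a renewal set; see Mandelbrot \cite{mandelbrot}, Fitzsimmons, Fristedt and Shepp \cite{FFS}, and Gallo et al.\ \cite{GGJR}. In that case the marginal laws of $\tau_*$ in the table can also be derived from the Dynkin--Lamperti theorem \cite{feller} and from Erickson \cite{erickson}, and we do not claim them as new. Lamperti \cite{lamperti} studied maximal branching processes, which arise when such a covering is explored generation by generation. He compared their logarithm with a random walk in order to decide survival, and we borrow that idea. Roy and Saha \cite{RS} proved a linear speed for a related exploration under moment conditions that fail here. What we add is the depth, its joint law with $\tau_*$, and the description of all the intermediate naive times, without assuming identical distributions.

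The paper is arranged as follows.

Section \ref{sec2} sets up the problem and shows that the naive times form a Markov chain of second order.

Section \ref{sec3} couples this chain with the random walk and derives the limit laws.

Section \ref{sec4} treats examples. The critical limit laws still hold when tastes change only once every $\ell$ periods, for any fixed $\ell$. A model with generalised hyperbolic discounting, which lies outside our assumption, has depth of order $\log\log T$.

Section \ref{sec5} compares $\tau_*$ with the BIS, and Section \ref{sec6} concludes.

\section{Problem Formulation and Random Flows}\label{sec2}

A {\it flow of preferences} is an array of real numbers $J(s;t)$, indexed by integers $0\le t\le s$. The whole array is known at date $0$, so stopping times are simply dates. This is the setting of \cite{OR} and of the examples in \cite[Section 5]{JY}. Probability enters only through the choice of the array.

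\begin{MyDef}[Jin and Yang \cite{JY}]
For a date $r$ let
$$F(r)=\min\{t\le r:\ J(t;t)>J(s;t)\mbox{ for all $s$ with }t<s\le r\},$$
where the condition is empty for $t=r$. A date $r$ is approachable if $F(r)=r$. For a horizon $T\ge1$, the naive times are $\rho^{(0)}=T$ and $\rho^{(n)}=F(\rho^{(n-1)})$. The sophisticated time $\tau_*$ is the largest approachable date in $[0,T]$.
\end{MyDef}

Since $F$ is nondecreasing and $F(r)\le r$, the naive times decrease to $\tau_*$.

\begin{MyDef}[Depth and Lag]
The depth of the problem and the lag of self $t$ are
$$N=\min\{n\ge0:\rho^{(n+1)}=\rho^{(n)}\},\qquad L_t=\inf\{k\ge1:J(t+k;t)\ge J(t;t)\}.$$
\end{MyDef}

Thus $\tau_*=\rho^{(N)}$, and the delimiting set of \cite{JY} has $N+1$ elements. The flow matters only through its lags, because
\begin{equation}\label{Flag}
F(r)=\min\{t\ge0:\ t+L_t>r\}.
\end{equation}
For instance, $N=T$ if every lag equals $2$. The next proposition shows that no other choice of selves gives a shorter argument for stopping by $\tau_*$.

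\begin{prop}
A date is approachable if and only if it lies in none of the open intervals $(t,t+L_t)$. The depth is the least number of these intervals that cover $\tau_*+1,\dots,T$.
\end{prop}
\begin{proof}
The first claim restates (\ref{Flag}). For $1\le n\le N$, the interval of self $\rho^{(n)}$ contains $(\rho^{(n)},\rho^{(n-1)}]$, so $N$ intervals suffice. Conversely, an interval that contains $\rho^{(n)}$ has its left end at or after $\rho^{(n+1)}$. Hence $\rho^{(0)},\dots,\rho^{(N-1)}$ need distinct intervals.
\end{proof}

The following assumption is in force in this section and the next.

\begin{assump}\label{ass}
The lags $L_0,L_1,\dots$ are independent. There are constants $\theta,c_0,C_0>0$ and $\varepsilon\in(0,1]$ such that, for all $t\ge0$ and $k\ge1$,
$$\PP(L_t=1)\ge c_0,\qquad\Big|\PP(L_t>k)-\frac\theta k\Big|\le C_0k^{-1-\varepsilon}.$$
\end{assump}

The letter $C$ and the constants in $O(\cdot)$ depend only on $\theta,c_0,C_0,\varepsilon$. All our statements on tightness and convergence in law are uniform over the laws of the lags with these constants. In particular those laws may change with $T$.

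For $t<r$ put $q_t(r)=\PP(t+L_t\le r)\ge c_0$. Put also $q_t(\infty)=1$ and $\rho^{(-1)}=\infty$. A {\it state} is a pair $(a,r)$, where $r$ is a date and $a\ge r$ is a date or $\infty$.

\begin{lemma}\label{markov}
The pairs $(\rho^{(n-1)},\rho^{(n)})$ form a Markov chain started from $(\infty,T)$. From $(a,r)$ it moves to $(r,r')$, where $0\le r'\le r$ and
\begin{equation}\label{kernel}
\PP(r'\ge s)=\prod_{0\le t<s}\frac{q_t(r)}{q_t(a)},\qquad s=0,\dots,r.
\end{equation}
\end{lemma}
\begin{proof}
Fix a possible trajectory $T=r_0\ge\dots\ge r_n$, and let $r_{-1}=\infty$. By (\ref{Flag}), the iteration follows this trajectory if and only if, for $1\le i\le n$,
$$r_i+L_{r_i}>r_{i-1}\quad\mbox{and}\quad t+L_t\le r_{i-1}\mbox{ for all }t<r_i.$$
This is an intersection of conditions on single lags. For $t<r_n$ they reduce to $t+L_t\le r_{n-1}$. Given the trajectory, the lags with $t<r_n$ are therefore independent, and each is conditioned on that event alone. Finally, for $s\le r_n$, we have $\rho^{(n+1)}\ge s$ exactly when $t+L_t\le r_n$ for all $t<s$.
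\end{proof}

We shall also start the chain from other states $(a,r)$, keeping the notation $\rho^{(n)}$, $N$ and $\tau_*$, with $\rho^{(-1)}=a$ and $\rho^{(0)}=r$. The {\it size} of a state is
$$m(a,r)=r(1-r/a),\qquad m(0,0)=0.$$
It satisfies
\begin{equation}\label{size}
\tfrac12\min(r,a-r)\le m(a,r)\le\min(r,a-r).
\end{equation}
From a state of size zero we have $r'=r$. We write $m_n=m(\rho^{(n-1)},\rho^{(n)})$.

\section{Sophisticated Stopping over a Long Horizon}\label{sec3}

Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$, and define
$$h(v)=\log\frac{v^{1/\theta}}{1-v^{1/\theta}},\qquad\xi_n=h(V_n),\qquad S_n=\sum_{i=1}^n\xi_i,\qquad A_n=\sum_{i=0}^ne^{S_i}.$$
Then $\PP(\xi_1\le x)=(1+e^{-x})^{-\theta}$, and a beta integral gives
\begin{equation}\label{mgf}
\E e^{z\xi_1}=\frac{\Gamma(\theta+z)\Gamma(1-z)}{\Gamma(\theta)},\qquad-\theta<z<1.
\end{equation}
The steps therefore have mean and variance
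$$\mu=\psi(\theta)-\psi(1),\qquad\sigma^2=\psi'(\theta)+\psi'(1).$$
The sign of $\mu$ is that of $\theta-1$. For $\theta=1$ we have $\sigma^2=\pi^2/3$.

We first compare one round of the iteration with one step of $S$. We then add up the errors until the size of the state becomes bounded, and treat the remaining rounds separately.

\subsection{One Round}

For a state $(a,r)$ of positive size, let
$$\chi(x)=\frac{1-x/r}{1-x/a},\qquad0\le x\le r.$$
This function decreases continuously and strictly from $1$ to $0$.

\begin{lemma}\label{one}
Let $(a,r)$ have size $m>0$, and let $r'$ have the law (\ref{kernel}).
\begin{itemize}
\item[(i)] For integers $0\le s<r$, \ $\PP(r'\ge s)=\chi(s)^\theta\exp O((r-s)^{-\varepsilon})$.
\item[(ii)] One can realise $r'$ as a function of a uniform variable $V$ in such a way that
$$\xi':=\log\frac{1/r'-1/r}{1/r-1/a}\in[-\infty,\infty]$$
satisfies $\E[1\wedge|\xi'-h(V)|]\le Cm^{-\eta}$ for all $0<\eta\le\frac14\min(\varepsilon,\theta)$.
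\end{itemize}
\end{lemma}
\begin{proof}
(i) If $k=r-t\ge2$, then $\log q_t(r)=\theta\log(1-1/k)+O(k^{-1-\varepsilon})$. This follows from Assumption \ref{ass} for large $k$, and from $q_t(r)\ge c_0$ for bounded $k$. The main terms telescope, so
$$\sum_{t<s}\log q_t(r)=\theta\log(1-s/r)+O((r-s)^{-\varepsilon}).$$
The same holds with $a$ in place of $r$. Subtracting gives (i).

(ii) Put $V'=\chi(r')^\theta$. Then $\xi'=h(V')$, because
$$\frac{\chi(s)}{1-\chi(s)}=\frac{1/s-1/r}{1/r-1/a}.$$
With $\gamma=\frac12\min(\varepsilon,\theta)$, we claim that
\begin{equation}\label{kolm}
\sup_{0\le v\le1}|\PP(V'\le v)-v|\le Cm^{-\gamma}=:\delta.
\end{equation}
We may assume $m\ge4$. Write $v=\chi(x)^\theta$ with real $x\in[0,r]$, and let $s=\lceil x\rceil$. Then $\PP(V'\le v)=\PP(r'\ge s)$. If $x\le x_0:=r-\sqrt m$, then $r-s\ge\sqrt m/2$ and
$$1\ge\frac{\chi(s)}{\chi(x)}\ge\frac{r-s}{r-x}\ge1-m^{-1/2}.$$
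So (i) gives $\PP(V'\le v)=v\exp O(m^{-\varepsilon/2})$. If $x>x_0$, both $v$ and $\PP(V'\le v)$ are at most their values at $x_0$. Those values are $O(m^{-\theta/2})$, since $\chi(x_0)\le(r-x_0)/m=m^{-1/2}$. This proves (\ref{kolm}).

Now realise $V'$ by applying its quantile function to $V$. This determines $r'$, and (\ref{kolm}) gives $|V'-V|\le\delta$. Suppose $\delta\le1/16$. Outside an event of probability $4\sqrt\delta$ we have $V\in[2\sqrt\delta,1-2\sqrt\delta]$, and then $V$ and $V'$ both lie in $[\sqrt\delta,1-\sqrt\delta]$. On this interval
$$h'(v)=\frac1{\theta v(1-v^{1/\theta})}\le\frac C{v(1-v)}\le\frac{2C}{\sqrt\delta}.$$
Hence $\E[1\wedge|\xi'-h(V)|]\le C\sqrt\delta$, which is also trivially true when $\delta>1/16$. This is (ii) for $\eta=\gamma/2$. Smaller exponents follow because the expectation is at most $1$.
\end{proof}

From now on fix $\eta>0$ with $\eta\le\frac14\min(\varepsilon,\theta)$. If $\theta>1$, take it so small that $\lambda:=\E e^{-\eta\xi_1}<1$. This is possible because then $\mu>0$.

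\subsection{Many Rounds}

In this subsection the chain starts from any state $(a,r)$ of positive size if $\theta\le1$, and from $(\infty,T)$ if $\theta>1$. We generate its $n$th move from $V_n$ as in Lemma \ref{one}(ii), and write $\xi_n'$ for the corresponding variable $\xi'$. If $m_{n-1}=0$ we set $\xi_n'=\infty$. The chain is Markov in the filtration of $(V_n)$.

Let $w=1/r-1/a$ and $S_n'=\xi_1'+\dots+\xi_n'$. As long as $\xi_1',\dots,\xi_n'$ are finite, we have $1/\rho^{(n)}-1/\rho^{(n-1)}=we^{S_n'}$, and so
\begin{equation}\label{exact}
\frac1{\rho^{(n)}}=\frac1a+w\sum_{i=0}^ne^{S_i'},\qquad m_n=we^{S_n'}(\rho^{(n)})^2.
\end{equation}
Define $\hat\rho_n$ and $\hat m_n$ by the same formulas with $S$ in place of $S'$. Since $\hat\rho_n$ decreases and $1/\hat\rho_n\ge we^{S_n}$,
\begin{equation}\label{mhat}
\hat m_{n+k}\le\hat m_ne^{S_{n+k}-S_n},\qquad\hat m_n\le e^{-S_n}/w.
\end{equation}
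For $M\ge1$ let
$$\nu_M=\min\{n\ge0:\hat m_n\le M\}.$$
This is finite almost surely, by (\ref{mhat}) and because $S$ is unbounded. For the start $(\infty,T)$ the formulas become
\begin{equation}\label{fromT}
\hat\rho_n=T/A_n,\qquad\hat m_n=Te^{S_n}/A_n^2.
\end{equation}
If $\theta>1$ we also put $\bar\nu_M=\min\{n\ge0:e^{S_n}\ge T/M\}$. Then $\nu_M\le\bar\nu_M$ by (\ref{mhat}).

\begin{lemma}\label{green}
For every $M\ge1$, \ $\E\sum_{n<\nu_M}\hat m_n^{-\eta}\le CM^{-\eta}$. If $\theta>1$, the same bound holds with $\bar\nu_M$ in place of $\nu_M$.
\end{lemma}
\begin{proof}
Let $\theta\le1$. Then $p:=\inf_{j\ge1}\PP(S_{j^2}\le-j)$ is positive. Indeed each term is positive, and the terms have a positive limit by the central limit theorem, since $\mu\le0$. Let $Z_j$ count the times $n<\nu_M$ with $\hat m_n\le Me^j$. At any such time, (\ref{mhat}) shows that $\nu_M\le n+j^2$ with conditional probability at least $p$. Applying this at successive such times spaced at least $j^2$ apart gives $\E Z_j\le j^2/p$. Since $\hat m_n>M$ for $n<\nu_M$,
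$$\E\sum_{n<\nu_M}\hat m_n^{-\eta}\le\sum_{j\ge1}(Me^{j-1})^{-\eta}\,\frac{j^2}p\le CM^{-\eta}.$$

Let $\theta>1$. As $2\eta\le1$, we have $A_n^{2\eta}\le\sum_{i\le n}e^{2\eta S_i}$. By (\ref{fromT}),
$$\hat m_n^{-\eta}\le\sum_{i\le n}(e^{S_i}/T)^\eta\,e^{-\eta(S_n-S_i)}.$$
If $i\le n<\bar\nu_M$, then $e^{S_i}<T/M$. Summing first over $n\ge i$ and using the independence of the increments, we get
$$\E\sum_{n<\bar\nu_M}\hat m_n^{-\eta}\le\frac1{1-\lambda}\,\E\sum_{i\ge0}(e^{S_i}/T)^\eta\,\id_{\{e^{S_i}<T/M\}}.$$
The walk is transient, so its expected number of visits to an interval of length one is bounded uniformly in the interval. The right side is therefore at most $C\sum_{j\ge0}(Me^j)^{-\eta}$.
\end{proof}

For $M\ge1$ and $0<\delta\le1$ define the event
$$\cE_{M,\delta}=\Big\{\sum_{i=1}^{\nu_M}|\xi_i'-\xi_i|<\delta\Big\}.$$

\begin{prop}\label{couple}
We have $\PP(\cE_{M,\delta}^c)\le CM^{-\eta}/\delta$. On $\cE_{M,\delta}$ we have $N\ge\nu_M$, and
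\begin{equation}\label{close}
|\log(\rho^{(n)}/\hat\rho_n)|\le\delta,\qquad|\log(m_n/\hat m_n)|\le3\delta
\end{equation}
for all $n\le\nu_M$.
\end{prop}
\begin{proof}
Let $\Delta_n=\sum_{i\le n}1\wedge|\xi_i'-\xi_i|$ and $\zeta=\inf\{n:\Delta_n\ge\delta\}$. Then $\cE_{M,\delta}=\{\zeta>\nu_M\}$. If $n<\zeta$, then $|S_i'-S_i|<\delta$ for all $i\le n$, and (\ref{exact}) gives (\ref{close}). In particular $m_n>0$, so $\rho^{(n)}<\rho^{(n-1)}$. This proves the claims on $\cE_{M,\delta}$.

The event $\{n<\zeta\wedge\nu_M\}$ is determined by $V_1,\dots,V_n$. By Lemma \ref{one}(ii), then (\ref{close}), and then Lemma \ref{green},
$$\delta\,\PP(\zeta\le\nu_M)\le\E\Delta_{\zeta\wedge\nu_M}\le C\,\E\sum_{n<\zeta\wedge\nu_M}m_n^{-\eta}\le Ce^{3\eta}\,\E\sum_{n<\nu_M}\hat m_n^{-\eta}=O(M^{-\eta}).\qedhere$$
\end{proof}

\subsection{The Last Rounds}

A state can have a small size while $r$ is still large. We must show that for $\theta\le1$ the chain does not travel far from such a state.

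\begin{prop}\label{last}
Let $\theta\le1$ and $M\ge1$. The laws of $r-\tau_*$, over all starting states $(a,r)$ of size at most $M$, are tight.

Moreover, if $\theta=1$, there is $\kappa>0$ such that the chain started from $(\infty,T)$ satisfies $\PP(N\ge jC\log^2T)\le(1-\kappa)^j$ for all $T\ge2$ and all integers $j\ge1$.
\end{prop}
\begin{proof}
{\it Step 1: finitely many moves.} Let $0<m(a,r)\le M$. By (\ref{size}), either $r\le2M$ or $a-r\le2M$. In the first case $r-r'\le2M$ and $\PP(r'=r)\ge c_0^{2M}$. In the second case $\chi(r-k)\ge k/(k+2M)$ for $1\le k\le r$. Lemma \ref{one}(i) then gives
$$\PP(r-r'\le k)\ge\Big(\frac k{k+2M}\Big)^\theta e^{-Ck^{-\varepsilon}},\qquad k\ge1,$$
and (\ref{kernel}) gives $\PP(r'=r)\ge c_0\,\PP(r-r'\le1)$.

Thus, uniformly over states of size at most $M$, the move $r-r'$ is tight and $\PP(r'=r)\ge c(M)>0$. For $n\ge1$ we have $m_n\le\rho^{(n-1)}-\rho^{(n)}$. By induction, $r-\rho^{(n)}$ and $m_n$ are tight for each fixed $n\ge1$, with the same uniformity.

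{\it Step 2: a chance of ending that does not depend on $M$.} By Proposition \ref{couple}, choose $M_0\ge1$ such that $\PP(\cE_{M_0,1}^c)\le1/4$ from every state of positive size. Since $\mu\le0$, there is an integer $n_M$ with
$$\PP\big(\min_{n\le n_M}S_n\le-\log M\big)\ge3/4.$$
Start from a state of size in $(0,M]$. By (\ref{mhat}), the event $\cE_{M_0,1}\cap\{\nu_{M_0}\le n_M\}$ has probability at least $1/2$. It is determined at time $\nu_{M_0}$, and on it the size at that time is at most $e^3M_0$. By Step 1,
\begin{equation}\label{kappa}
\PP(N\le n_M)\ge\kappa:=c(e^3M_0)/2.
\end{equation}
This also holds for states of size zero, where $N=0$.

{\it Step 3: tightness.} Let $f_n(M)$ be the supremum of $\PP(N>n)$ over states of size at most $M$ and over the laws of the lags with the given constants. Put $f(M)=\lim_nf_n(M)$ and $f^*=\sup_Mf(M)$. For a start of size at most $M$, the Markov property at time $n_M+1$ and (\ref{kappa}) give, for any $M'$,
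$$\PP(N>n_M+1+n)\le\PP(m_{n_M+1}>M')+(1-\kappa)f_n(M').$$
Take the supremum, let $n\to\infty$, and then let $M'\to\infty$ using Step 1. We obtain $f(M)\le(1-\kappa)f^*$ for every $M$, so $f^*=0$. Hence $N$ is tight. By Step 1, so is $r-\tau_*=r-\rho^{(N)}$.

{\it Step 4: the tail bound.} Every state reached from $(\infty,T)$ has size at most $T$. Iterating (\ref{kappa}) gives $\PP(N\ge j(n_T+1))\le(1-\kappa)^j$. For $\theta=1$, Donsker's theorem allows us to take $n_T=O(\log^2T)$.
\end{proof}

\subsection{The Depth and the Sophisticated Time}

From now on the chain starts from $(\infty,T)$. Put
$$R_n=2\log A_n-S_n,\qquad\nu=\min\{n\ge0:R_n\ge\log T\}.$$
By (\ref{fromT}), $\nu=\nu_1$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for each $T$ the sequence of naive times can be realised on the probability space of the walk $S$ so that the two families
$$N-\nu\qquad\mbox{and}\qquad\sup_{n\ge0}\Big|\log\frac{1+\rho^{(n)}}{1+T/A_{n\wedge\nu}}\Big|,$$
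indexed by $T\ge1$, are tight. Moreover, for each fixed $n$, $\rho^{(n)}/T\to1/A_n$ in probability as $T\to\infty$.
\end{theorem}
\begin{proof}
Use the coupling above. Fix $M\ge1$, and note that $\nu_M\le\nu$. We claim that
\begin{equation}\label{claim}
\nu-\nu_M\quad\mbox{and}\quad(\rho^{(\nu_M)}-\tau_*)\id_{\cE_{M,1}}\quad\mbox{are tight in }T.
\end{equation}

Let $\theta\le1$. By (\ref{mhat}), $\nu-\nu_M$ is at most the time that the walk, restarted at $\nu_M$, needs to fall by $\log M$. That time is finite and its law does not depend on $T$. On $\cE_{M,1}$ we have $m_{\nu_M}\le e^3M$. The second part of (\ref{claim}) thus follows from Proposition \ref{last} and the strong Markov property.

Let $\theta>1$ and $M'>M$. Since $\hat m_{\nu_M}\le M$, Lemma \ref{green} gives
\begin{equation}\label{early}
\PP(\nu_M<\bar\nu_{M'})\le M^\eta\,\E\sum_{n<\bar\nu_{M'}}\hat m_n^{-\eta}\le C(M/M')^\eta.
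\end{equation}
Outside this event we have $\bar\nu_{M'}\le\nu_M\le\nu\le\bar\nu_1$. The difference $\bar\nu_1-\bar\nu_{M'}$ is at most the time that the walk, restarted at $\bar\nu_{M'}$, needs to rise by $\log M'$. Outside the same event $\hat\rho_{\nu_M}\le M'$, so $\rho^{(\nu_M)}\le eM'$ on $\cE_{M,1}$. As $M'$ is arbitrary, (\ref{claim}) follows.

Now work on $\cE_{M,1}$. Every round up to the $N$th removes at least one date, so
$$0\le N-\nu_M\le\rho^{(\nu_M)}-\tau_*.$$
The logarithm in the statement has absolute value at most $1$ for $n\le\nu_M$, by (\ref{close}). For $n>\nu_M$ its absolute value is at most
$$1+\log(1+\rho^{(\nu_M)}-\tau_*)+\log(A_\nu/A_{\nu_M}).$$
The last term is tight by (\ref{claim}), because
$$A_\nu/A_{\nu_M}\le\sum_{k=0}^{\nu-\nu_M}e^{S_{\nu_M+k}-S_{\nu_M}}.$$
Both families are therefore tight on $\cE_{M,1}$. The probability of this event tends to $1$ as $M\to\infty$, uniformly in $T$, which proves the first assertion.

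For fixed $M$ we have $\nu_M\to\infty$ as $T\to\infty$. The last assertion follows from Proposition \ref{couple}, by choosing $\delta$ small and then $M$ large.
\end{proof}

\begin{theorem}\label{off}
Let Assumption \ref{ass} hold with $\theta\ne1$, and let $T\to\infty$.
\begin{itemize}
\item[(i)] $(N-\log T/|\mu|)/\sqrt{\log T}$ converges in law to a centred normal variable with variance $\sigma^2/|\mu|^3$.
\item[(ii)] If $\theta<1$, then $\tau_*/T$ converges in law to ${\rm Beta}(1-\theta,\theta)$.
\item[(iii)] If $\theta>1$, then $\tau_*$ is tight. For a fixed random flow it is almost surely constant for all large $T$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\ell(b)$ be the first time at which ${\rm sign}(\mu)S_n\ge b$. We check that $\nu-\ell(\log T)$ is tight. For $\theta>1$ we have $\ell(\log T)=\bar\nu_1$, and the claim follows from (\ref{early}) and the lines after it.

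For $\theta<1$ the sum $A_\infty=\sum_ne^{S_n}$ is finite, and $-S_n\le R_n\le-S_n+2\log A_\infty$. On $\{2\log A_\infty\le x\}$ we therefore have $\ell(\log T-x)\le\nu\le\ell(\log T)$. The two bounds differ by at most the time that a restarted walk needs to fall by $x$. As $x$ is arbitrary, the claim follows.

By the central limit theorem for first passage times \cite[Chapter 3]{gut}, $(\ell(b)-b/|\mu|)/\sqrt b$ converges to the normal law in (i) as $b\to\infty$. Theorem \ref{main} completes the proof.

(ii) On $\cE_{M,\delta}$, the ratio $\rho^{(\nu_M)}/T$ is within a factor $e^\delta$ of $1/A_{\nu_M}$, which tends to $1/A_\infty$. Together with (\ref{claim}), this shows that $\tau_*/T\to1/A_\infty$ in probability.

It remains to identify the limit. Identities of this kind go back to Chamayou and Letac \cite{ChL}, and we check the one that we need. Since $e^{S_n}\to0$, iteration shows that $A_\infty$ is the only solution in law of $Z\stackrel d=1+e^{\xi_1}Z$, with $Z$ independent of $\xi_1$. Let $B$ be ${\rm Beta}(1-\theta,\theta)$ and independent of $\xi_1$. For $z$ near $0$, (\ref{mgf}) gives
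$$\E(e^{\xi_1}/B)^z=\frac{\Gamma(\theta+z)\Gamma(1-z)}{\Gamma(\theta)}\cdot\frac{\Gamma(1-\theta-z)}{\Gamma(1-\theta)\Gamma(1-z)}=\E\Big(\frac1B-1\Big)^z.$$
Hence $Z=1/B$ is the solution.

(iii) Since $\tau_*\le\rho^{(\nu_M)}$, tightness follows from the lines after (\ref{early}). For a fixed flow, $\tau_*$ is an integer that is nondecreasing in $T$, so it is eventually constant.
\end{proof}

For the critical case let $W$ be a standard Brownian motion from $0$, and let
$$\overline W_x=\max_{y\le x}W_y,\qquad X=2\overline W-W,\qquad H=\inf\{x:X_x=1\}.$$
We use three classical facts.
\begin{itemize}
\item By Pitman's theorem \cite{pitman}, $X$ is a three-dimensional Bessel process from $0$, and $\overline W_x=\inf_{y\ge x}X_y$.
\item The overall infimum of a three-dimensional Bessel process from $1$ is uniform on $[0,1]$; see \cite[Section VI.3]{RY}.
\item $\E H=1/3$ and $\PP(H>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2\pi^2x/2}$ for $x>0$; see \cite{BPY}.
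\end{itemize}

\begin{theorem}\label{crit}
Let Assumption \ref{ass} hold with $\theta=1$, and put $n(x)=\lfloor3x\log^2T/\pi^2\rfloor$. As $T\to\infty$,
\begin{equation}\label{flt}
\bigg(\frac N{\log^2T},\ \Big(\frac{\log(1+\rho^{(n(x))})}{\log T}\Big)_{x\ge0}\bigg)\Rightarrow\bigg(\frac{3H}{\pi^2},\ \big(1-\overline W_{x\wedge H}\big)_{x\ge0}\bigg),
\end{equation}
with uniform convergence on $[0,\infty)$ in the second coordinate. In particular
\begin{equation}\label{joint}
\Big(\frac N{\log^2T},\ \frac{\log(1+\tau_*)}{\log T}\Big)\Rightarrow\Big(\frac{3H}{\pi^2},\ U\Big),
\end{equation}
where $U$ is uniform on $[0,1]$ and independent of $H$. All moments of $N/\log^2T$ converge. Thus $\E N\sim(\log T/\pi)^2$, and for $x>0$,
$$\PP(N>x\log^2T)\to2\sum_{k\ge1}(-1)^{k-1}e^{-k^2\pi^4x/6}.$$
\end{theorem}
\begin{proof}
Put $b=\log T$. By Theorem \ref{main} it suffices to prove (\ref{flt}) with $\nu$ in place of $N$ and $T/A_{n\wedge\nu}$ in place of $\rho^{(n)}$. The steps have mean $0$ and variance $\pi^2/3$. By Donsker's theorem and Skorokhod's representation, we may assume that $S_{n(x)}/b\to W_x$ locally uniformly, almost surely. Since
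$$\max_{i\le n}S_i\le\log A_n\le\max_{i\le n}S_i+\log(n+1),$$
we get $b^{-1}\log A_{n(x)}\to\overline W_x$ and $R_{n(x)}/b\to X_x$ locally uniformly.

Almost surely $X$ exceeds $1$ at times arbitrarily soon after $H$. Therefore $\nu/b^2\to3H/\pi^2$, and $b^{-1}\log A_{n(x)\wedge\nu}\to\overline W_{x\wedge H}$ uniformly on $[0,\infty)$. For any $A\ge1$ we have $\log(1+T/A)=(b-\log A)^++O(1)$. As $\overline W_H\le X_H=1$, this proves (\ref{flt}).

Letting $x\to\infty$ gives (\ref{joint}) with $U=1-\overline W_H$. We have $\overline W_H=\inf_{y\ge H}X_y$. By the strong Markov property of $X$, this infimum is uniform on $[0,1]$ and independent of $H$. Finally, the tail bound of Proposition \ref{last} makes every power of $N/\log^2T$ uniformly integrable.
\end{proof}

\begin{re}
For $\theta=1$, the naive time of any fixed order is a positive random fraction of $T$, while $\tau_*/T\to0$ in probability. The iteration moves toward $\tau_*$ only on the scale of $\log^2T$ rounds. By (\ref{joint}), the number of rounds asymptotically carries no information about the exponent $U$.
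\end{re}

\section{Examples of Random Flows}\label{sec4}

In this section $E_{t,s}$, $0\le t\le s$, are independent exponential variables with mean one.

\subsection{Uniform Rankings and Present Bias}\label{sec41}

\begin{exam}\label{uniform}
Let the $J(s;t)$ be independent with a common continuous law. Every profile of strict rankings of the remaining dates up to $T$ is then equally likely. Here $\PP(L_t>k)=1/(k+1)$, so Theorem \ref{crit} applies.
\end{exam}

The next example adds independent taste shocks to the immediate rewards and immediate costs of \cite{OR}.

\begin{exam}\label{bias}
Fix $\beta\in(0,1)$. For $s>t$ define
\begin{itemize}
\item[(i)] immediate rewards: $J(t;t)=1/E_{t,t}$ and $J(s;t)=\beta/E_{t,s}$;
\item[(ii)] immediate costs: $J(t;t)=-E_{t,t}$ and $J(s;t)=-\beta E_{t,s}$.
\end{itemize}
Comparing independent exponential variables gives $\PP(L_t>k)=\theta/(\theta+k)$, with $\theta=1/\beta$ in (i) and $\theta=\beta$ in (ii). Assumption \ref{ass} holds in both cases.
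\end{exam}

Any amount of present bias thus moves the agent off the critical point. The owner of the voucher stops at a bounded date, and the agent with the chore waits for a positive fraction of the horizon. For $\beta=1/2$, the first has depth about $\log T$. The second has depth about $\log T/\log4$, and her $\tau_*/T$ follows the arcsine law in the limit.

\subsection{Persistent Tastes}

In Example \ref{uniform} the agent changes her mind every day. The critical laws do not depend on this. Fix an integer $\ell\ge1$ and split the dates into blocks $I_i=\{i\ell,\dots,(i+1)\ell-1\}$. Let
$$J(s;t)=E_{i\ell,s}\qquad\mbox{for }t\in I_i,\ s\ge t.$$
All selves in one block share a uniformly random ranking. Their lags are dependent when $\ell>1$.

\begin{prop}
For every fixed $\ell$, this flow satisfies (\ref{flt}) and (\ref{joint}).
\end{prop}
\begin{proof}
Let $x_i$ be the best date in $I_i$ according to block $i$, and let $y_i=x_i+L_{x_i}$. The position of a maximum of independent, identically distributed continuous variables is independent of its value. Hence the $x_i$ and $y_i$ are all independent, and
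$$\PP(y_i>s)=\frac\ell{s-i\ell+1},\qquad s\ge(i+1)\ell-1.$$
For $t\in I_i$ we have $t+L_t\le y_i$, and $t+L_t\le x_i$ if $t<x_i$.

Let $T\in I_K$. Put $z_K=T$, and $z_j=x_j$ for $j\ne K$. Define lags for the blocks by
$$\tilde L_i=\min\{k\ge1:z_{i+k}\ge y_i\},$$
and let $\tilde F$, $\tilde\rho^{(n)}$ and $\tilde N$ be the corresponding objects with horizon $K$. For $i<j$ we have $i+\tilde L_i>j$ if and only if $y_i>z_j$.

Suppose that $j\le K$ and $i=\tilde F(j)<K$. Every self $t<x_i$ has $t+L_t\le z_j$, while $y_i>z_j$. So $F(z_j)=z_i$. On the event $\{\tilde F(K)<K\}$ it follows that $\rho^{(n)}=z_{\tilde\rho^{(n)}}$ for all $n$, and that $N=\tilde N$.

Given $(x_j)$, the $\tilde L_i$ are independent and
$$\frac1{k+1}\le\PP(\tilde L_i>k\mid(x_j))=\frac\ell{z_{i+k}-i\ell+1}\le\frac\ell{k\ell+1}.$$
Thus Assumption \ref{ass} holds conditionally, with $\theta=\varepsilon=C_0=1$ and $c_0=1/(\ell+1)$. Theorem \ref{main} gives $\tilde F(K)/K\Rightarrow1/A_1<1$, so $\PP(\tilde F(K)<K)\to1$. Since $0\le\log(1+z_j)-\log(1+j)\le\log\ell$, the result follows from Theorem \ref{crit}.
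\end{proof}

If tastes never change, $\tau_*$ is uniform on $\{0,\dots,T\}$ and $N\le1$. Redrawing them at any fixed interval gives the limit laws of Theorem \ref{crit}, with the same constants.

\subsection{Generalised Hyperbolic Discounting}

Fix $\alpha\in(0,1)$ and let
$$J(s;t)=D(s-t)/E_{t,s},\qquad D(k)=(1+k)^{\alpha-1}.$$
The lags are independent, and $\PP(L_t>k)=1/\sum_{j=0}^kD(j)$ is of order $k^{-\alpha}$. Assumption \ref{ass} fails, and the iteration is much faster. In this subsection the constants in $O(\cdot)$ may depend on the realised flow.

\begin{prop}
For this flow, almost surely, $\tau_*$ is bounded in $T$ and
$$N=\frac{\log\log T}{\log(1/\alpha)}+O(1).$$
\end{prop}
\begin{proof}
By (\ref{Flag}), $\PP(F(r)\ge s)\le\exp(-csr^{-\alpha})$ for integers $1\le s\le r$, with some $c>0$. By the Borel--Cantelli lemma, $F(r)\le r^\alpha\log^2r$ for all large $r$. The same lemma gives $t+L_t\le2(t\log^2t)^{1/\alpha}$ for all large $t$. All lags are finite, so $F(r)\to\infty$. Hence, for large $r$,
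$$r<F(r)+L_{F(r)}\le2\big(F(r)\log^2r\big)^{1/\alpha}.$$
Together these bounds give $\log F(r)=\alpha\log r+O(\log\log r)$. With $g=\log\log$, this becomes
$$g(F(r))=g(r)-\log(1/\alpha)+O\big(g(r)e^{-g(r)}\big),\qquad r\ge r_0.$$
Take $r_0$ so large that the error is at most $\frac12\log(1/\alpha)$ in absolute value. As long as $\rho^{(n)}\ge r_0$, each round lowers $g(\rho^{(n)})$ by at least $\frac12\log(1/\alpha)$. The errors along the iteration therefore have a bounded sum, and it passes below $r_0$ after $g(T)/\log(1/\alpha)+O(1)$ rounds. At most $r_0$ rounds remain after that.
\end{proof}

\section{Comparison with the Backward Induction Solution}\label{sec5}

The BIS for the horizon $T$ is $\tau^b(T)=\tau_0^b$, where $\tau_T^b=T$ and, for $t<T$,
$$\tau_t^b=\begin{cases}t&\mbox{if }J(t;t)>J(\tau_{t+1}^b;t),\\ \tau_{t+1}^b&\mbox{otherwise.}\end{cases}$$
Write $\tau_*(T)$ for the sophisticated time with the same horizon. Jin and Yang \cite[Section 5]{JY} prove that $\tau^b(T)\le\tau_*(T)$. By examples with $T=5$, they show that the inequality can be strict and that $\tau^b$ can decrease with the horizon. For the flows of Section \ref{sec41} we can say how common these two effects are.

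\begin{theorem}
Let the rows $(J(t+k;t))_{k\ge0}$, $t\ge0$, be independent and identically distributed, with a law that is invariant under finite permutations of the indices $k\ge1$. Let Assumption \ref{ass} hold, and put $p_k=\PP(L_0>k)$.
\begin{itemize}
\item[(i)] $\PP(\tau^b(T)\ge k)=(1-p_1)^k$ for $0\le k\le T$.
\item[(ii)] Almost surely, $\tau^b(T)$ is constant for all large $T$.
\item[(iii)] If $\theta\le1$, then almost surely $\tau_*(T)-\tau^b(T)\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
The date $\tau_{t+1}^b$ is determined by the rows after $t$. By the permutation invariance, self $t<T$ stops with probability $p_1$ conditionally on those rows. This gives (i).

Now run the recursions for $T$ and $T+1$ together. Given the later rows, self $t<T$ prefers the present to both continuation dates with probability at least $p_2$, which is positive by Assumption \ref{ass}. Once this happens, the two recursions agree at all earlier dates. Hence
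$$\PP(\tau^b(T)\ne\tau^b(T+1))\le(1-p_2)^T,$$
and (ii) follows from the Borel--Cantelli lemma.

For $\theta\le1$, Theorems \ref{off} and \ref{crit} give $\tau_*(T)\to\infty$ in probability. The convergence is almost sure by monotonicity, and (iii) follows from (ii).
\end{proof}

For uniformly random rankings the three solutions live on three different scales. The BIS is a truncated geometric variable whose mean tends to $1$. The sophisticated time is about $T^U$. The naive time is uniform on $\{0,\dots,T\}$. The BIS violates monotonicity in the horizon only finitely often, whereas the sophisticated time keeps increasing with the horizon.

\section{Concluding Remark}\label{sec6}

Under Assumption \ref{ass}, the backward iteration is governed by one random walk. Its exponential sums give the naive times, and a first passage time of $2\log A_n-S_n$ gives the depth. Uniformly random rankings sit exactly at the point where the walk has no drift, and there the depth is of order $\log^2T$ rather than $\log T$.

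All our results concern discrete time and flows that are known in advance. If each self learns her ranking only when her date arrives, the naive times become genuine stopping times. Each self then compares stopping with lotteries over dates, and (\ref{Flag}) no longer holds. We leave the depth of that problem open.

\end{document}
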